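# Asymptotically minimax batch size schedules and data orders for multi-epoch SGD using energy minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) passes over its data several times, the batch sizes must be chosen together with the order in which samples are revisited. We solve this joint problem, in an asymptotic minimax sense, for the last iterate on strongly convex risks with condition number $\kappa$ and smooth sample losses. We allow $N$ samples, $KN$ gradient evaluations, every data-independent order, all integer batch sizes, and all nonnegative learning rates that vanish as $N\to\infty$. For $N\to\infty$, the best worst-case excess risk is $W$ times that of empirical risk minimization. As $\kappa\to\infty$, uniformly in $K$,
$$W=\Phi\Big((1+o(1))\frac{\log\kappa}{K}\Big),\qquad \Phi(\Delta)=\frac\Delta4\sum_{m\in\mathbb Z}\frac1{\cosh^2(m\Delta/2)} .$$
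Thus repeated data is as valuable as fresh data while $K\ll\log\kappa$. For $K\gg\log\kappa$, the remaining gap is $W-1=\exp(-(2\pi^2+o(1))K/\log\kappa)$. If $K=o(\log^2\kappa)$, the law is attained by a constant learning rate, a fixed cyclic order, and a batch size that grows geometrically in the number of processed samples after a short warm-up. The proof treats the visits to a sample as repelling particles on a logarithmic time axis.

## 1 Introduction

Fix $d\in\mathbb N$, a probability measure $\nu$ on a space $\mathcal Z$, and losses $R_z:\mathbb R^d\to[0,\infty)$. We want to minimize
$$\mathcal R(\theta)=\mathbb E_{z\sim\nu}[R_z(\theta)],$$
having access only to $N$ independent samples $z_1,\dots,z_N\sim\nu$. Mini-batch SGD computes
$$\chi_k=\chi_{k-1}-\frac{\eta_k}{B_k}\sum_{i\in\mathcal B_k}\nabla R_{z_i}(\chi_{k-1}),\qquad k=1,\dots,M,\tag{1.1}$$
and returns $\chi_M$. The batch $\mathcal B_k$ is a list of $B_k\ge1$ indices from $\{1,\dots,N\}$.

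We call the sequence $(\eta_k,\mathcal B_k)_{k\le M}$ a *schedule*. It may be random, but it must be independent of the data. For $K\in\mathbb N$, we impose the budget
$$\sum_{k=1}^MB_k\le KN.\tag{1.2}$$
This covers sampling with replacement, random reshuffling, a single shuffle, alternating orders, and schedules that use some samples more often than others.

Perko [1] posed the choice of batch sizes under a fixed budget as a control problem for small learning rates, and derived a square-root rule in dimension one. As noted there, that theory applies to a single epoch only. Our goal is to find the optimum when $K$ is arbitrary and the order is part of the control.

Let $\theta^*$ be the minimizer of $\mathcal R$, and put
$$H=\nabla^2\mathcal R(\theta^*),\qquad \Sigma=\operatorname{Cov}_{z\sim\nu}[\nabla R_z(\theta^*)],\qquad c=\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$
Then $c/N$ is the classical first-order excess risk of empirical risk minimization, and we use it as our unit.

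A *$K$-epoch scheme* $S$ assigns to every large $N$ a schedule satisfying (1.2) and $0\le\eta_k\le h_N$, where $h_N\to0$ is deterministic. A *problem* $P$ consists of $d$, $R$, $\nu$ and $\chi_0$. We study
$$\mathcal W(S,P)=\limsup_{N\to\infty}\frac Nc\,\mathbb E[\mathcal R(\chi_M)-\mathcal R(\theta^*)],\qquad W_K(\kappa)=\inf_S\sup_{P\in\mathcal P_\kappa}\mathcal W(S,P).\tag{1.3}$$
The class $\mathcal P_\kappa$, defined in Section 2, consists of smooth strongly convex problems with condition number at most $\kappa$, in all dimensions.

**Summary of contributions**

- We determine $W_K(\kappa)$ in closed form as $\kappa\to\infty$, uniformly in $K$. The lower bound holds for all batch sizes and all data-independent orders at once.
- For $K=o(\log^2\kappa)$, we give an explicit cyclic scheme that attains the law. It depends only on $N$, $K$ and $\kappa$.
- We show that the coefficient of $1/N$ in the optimal training error decays exponentially in $K$, with rate $(2\pi^2+o(1))/\log\kappa$ as $\kappa\to\infty$. The corresponding coefficients known for reshuffling and its variants decay polynomially.

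**Failure of volatility control under data reuse.** In a single pass, different steps carry independent noise. To leading order, the risk is then linear in the inverse batch sizes, and these act as a volatility control. With several passes, the effects of all visits to one sample are added *before* they are squared. The risk now depends on which steps share a sample, and the batch sizes do not record this. We therefore control the whole set of visiting times of each sample.

## 2 Main result

Let $\kappa>1$ and write $\ell=\log\kappa$. The class $\mathcal P_\kappa$ consists of all problems satisfying two assumptions.

**Assumption (A1)** *Each $R_z$ is in $C^2$. There is an $L<\infty$ such that, for all $z$, the Hessian $\nabla^2R_z$ is bounded by $L$ and $L$-Lipschitz. The risk is finite and $\mathbb E|\nabla R_z(0)|^4<\infty$.*

**Assumption (A2)** *We have $I\preceq\nabla^2\mathcal R\preceq\kappa I$ everywhere, and $\Sigma\ne0$.*

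The individual losses need not be convex, and $L$ may depend on the problem. For $\Delta>0$ define
$$\Phi(\Delta)=\frac\Delta4\sum_{m\in\mathbb Z}\frac1{\cosh^2(m\Delta/2)}=1+2\sum_{m\ge1}\frac{2\pi^2m/\Delta}{\sinh(2\pi^2m/\Delta)}.\tag{2.1}$$
The two series agree by Poisson summation (Appendix A). They give
$$\Phi(\Delta)\sim\frac\Delta4\quad(\Delta\to\infty),\qquad \Phi(\Delta)-1\sim\frac{8\pi^2}\Delta e^{-2\pi^2/\Delta}\quad(\Delta\to0).\tag{2.2}$$

For $\ell\ge8$, the *harmonic scheme* has the parameters
$$h=N^{-1/2},\quad A=\log\ell+\frac{20K}\ell,\quad T=2A,\quad\tau=\frac{e^{-A}}\kappa,\quad\Delta=\frac{\log(1+T/\tau)}{K-e^{-A}}.\tag{2.3}$$
It uses the constant learning rate $h$ and reads the data in a fixed cyclic order. It begins with a warm-up on at most $e^{-A}N$ samples. It then runs for the time $T$, where each step takes time $h$, with batch size
$$B_t\approx\frac{Nh}{\Delta\,(T-t+\tau)},\qquad 0\le t\le T.\tag{2.4}$$
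So the volatility $1/B_t$ decreases linearly, and the batch size grows by the factor $e^\Delta$ per epoch. The warm-up and the rounding are specified in Appendix C.

We measure the training error by
$$\mathcal T(\theta)=\tfrac12\langle\nabla\hat{\mathcal R}(\theta),H^{-1}\nabla\hat{\mathcal R}(\theta)\rangle,\qquad\hat{\mathcal R}=\frac1N\sum_{i=1}^NR_{z_i}.$$
For quadratic losses with a common Hessian, this equals $\hat{\mathcal R}(\theta)-\min\hat{\mathcal R}$.

**Theorem 2.1.**

*(i) As $\kappa\to\infty$, uniformly in $K\in\mathbb N$,*
$$W_K(\kappa)=\Phi\Big((1+o(1))\frac\ell K\Big).$$
*For given $K$ and $\kappa$, the lower bound holds on a single Gaussian quadratic problem, even for schemes tuned to that problem.*

*(ii) If $K=o(\ell^2)$, the harmonic scheme attains the upper bound in (i). In this range the lower bound also holds when all learning rates in $[0,1/\kappa]$ are allowed, vanishing or not.*

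*(iii) For all $\kappa>1$ and $K\in\mathbb N$,*
$$W_K(\kappa)-1\ge1-\tanh\frac{\pi^2(K+1)}\ell.$$
*There is an absolute constant $C$ such that, for $\ell\ge8$ and $K\ge C\ell$,*
$$W_K(\kappa)-1\le C\ell^{4/3}\exp\Big(-\frac{2\pi^2K}{\ell+C\ell^{1/3}}\Big).$$

*(iv) Statements (i) to (iii) remain true if $\mathcal W(S,P)$ in (1.3) is replaced by $1+\limsup_N\frac Nc\mathbb E\,\mathcal T(\chi_M)$.*

The error term in (i) is inside the argument of $\Phi$. Hence (i) also determines the exponent of $W_K(\kappa)-1$ when this quantity is very small. The proof is completed in Appendix E.

## 3 Continuous-time theory of multi-epoch SGD

The proof has three steps:

1. expressing the risk through the responses of $\chi_M$ to the individual samples,
2. rewriting these responses as an interaction energy in logarithmic time,
3. minimizing that energy and realizing the minimizer by SGD.

This section states the intermediate results. Their proofs are in the appendices.

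### 3.1 Expansion around the minimizer

For a deterministic schedule, let
$$u_k=\sum_{l>k}\eta_l,\qquad p_k(\lambda)=\prod_{l>k}(1-\eta_l\lambda).$$
Thus $u_k$ is the time remaining after step $k$, and $U=u_0$ is the total time. Define the *response* to sample $i$, and its normalized sum of squares, by
$$F_i(\lambda)=\sum_{k:\,i\in\mathcal B_k}\frac{\eta_k}{B_k}\,\lambda\,p_k(\lambda),\qquad V_N(\lambda)=N\sum_{i=1}^NF_i(\lambda)^2.\tag{3.1}$$
Repeated indices are counted with multiplicity. Telescoping gives $\sum_iF_i=1-p_0$.

We call a deterministic scheme *regular* if there is a constant $C_0$ such that:

- **(R1)** $\min_kB_k\to\infty$ and $U=\frac23\log N+O(1)$.
- **(R2)** $\eta_k/B_k\le C_0N^{-1}e^{u_k/2}$ for all $k$.
- **(R3)** No batch contains an index twice, and each index lies in at most $C_0$ batches. The batches with $u_k\ge C_0$ are pairwise disjoint.

**Proposition 3.1.** *Let $S$ be regular and $P\in\mathcal P_\kappa$. In an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_j$, put $\mu_j=\Sigma_{jj}/(2\lambda_j)$, so that $\sum_j\mu_j=c$. Then*
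$$N\,\mathbb E[\mathcal R(\chi_M)-\mathcal R(\theta^*)]=\sum_j\mu_jV_N(\lambda_j)+o(1),$$
$$N\,\mathbb E\,\mathcal T(\chi_M)=\sum_j\mu_j\big(V_N(\lambda_j)-1\big)+o(1).$$

Regularity is needed only for the upper bounds.

### 3.2 Epochs as particles

The following heuristic explains (2.1). For small learning rates, $p_k(\lambda)\approx e^{-\lambda u_k}$. Put
$$\psi(x)=\exp(x-e^x),\qquad y=\log\lambda,\qquad x_k=-\log u_k,\qquad\omega_k=\frac{\eta_k}{B_ku_k}.$$
A visit in step $k$ then contributes $\omega_k\psi(y-x_k)$ to the response. We regard this visit as a particle of mass $\omega_k$ at position $x_k$. Each sample is a configuration of such particles, with $K$ of them on average. The total mass of all samples is spread evenly, because $\eta_k/u_k$ discretizes $du/u$.

Averaging $V_N$ over $y\in[0,\ell]$ produces the energy $\sum\omega_k\omega_l\,g(x_k-x_l)$ of each configuration, where
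$$g(x)=\int\psi(y)\psi(y+x)\,dy=\frac1{4\cosh^2(x/2)}.\tag{3.2}$$
This potential is repulsive. Equal masses at spacing $\Delta=\ell/K$ give the value $\Phi(\Delta)$, and a cyclic order with the batch sizes (2.4) produces such a spacing.

### 3.3 Batch size and order control

In the next two propositions, $C$ is an absolute constant.

**Proposition 3.2.** *Let $\ell\ge8$.*

*(a) The harmonic scheme is a regular $K$-epoch scheme. For $\lambda\in[1,\kappa]$ it satisfies*
$$\limsup_NV_N(\lambda)\le(1+Ce^{-A})\,\Phi\Big(\frac{\ell+3A}K\Big).$$

*(b) If $K\ge C\ell$, there is a regular $K$-epoch scheme that satisfies, for $\lambda\in[1,\kappa]$,*
$$\limsup_NV_N(\lambda)\le1+C\ell^{4/3}\exp\Big(-\frac{2\pi^2K}{\ell+C\ell^{1/3}}\Big).$$

For the lower bounds, fix $\Lambda\in(0,\ell]$ and $\delta\in(0,\frac12]$. Let $P_{\Lambda,\delta}\in\mathcal P_\kappa$ be the problem with
$$d=\lceil\Lambda/\delta\rceil,\qquad H=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_j=e^{(j-1)\Lambda/d},$$
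$$R_z(\theta)=\tfrac12\langle\theta-z,H(\theta-z)\rangle,\qquad\nu=\mathcal N(0,H^{-1}),\qquad\chi_0=(1,0,\dots,0).$$
Here $\theta^*=0$, $\Sigma=H$ and $c=d/2$.

**Proposition 3.3.** *Consider any sequence of schedules satisfying (1.2) and $0\le\eta_k\le\delta e^{-\Lambda}$ for large $N$. On $P_{\Lambda,\delta}$, both*
$$\liminf_N\frac Nc\,\mathbb E[\mathcal R(\chi_M)-\mathcal R(0)]\quad\text{and}\quad1+\liminf_N\frac Nc\,\mathbb E\,\mathcal T(\chi_M)$$
*are bounded below by each of the following:*

*(a) $(1-\delta)^4\big(1-C\frac{\log\Lambda}\Lambda\big)\Phi(\Lambda/K)$, provided $\Lambda\ge2$;*

*(b) $(1-\delta)^4\big(2-\tanh\frac{\pi^2(K+1)}\Lambda\big)$.*

Part (a) comes from the energy inequality and is sharp when $K=O(\ell)$. Part (b) comes from a rank argument and gives the sharp exponent when $K\gg\ell$.

## 4 Optimal data reuse for linear regression

### 4.1 The statistical learning setting

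Let $\boldsymbol y=\langle\theta^*,\boldsymbol x\rangle+\boldsymbol\varepsilon$. Assume that $\boldsymbol x$ is bounded and that $H=\mathbb E[\boldsymbol x\boldsymbol x^\top]$ has its spectrum in $[1,\kappa]$. Assume that $\boldsymbol\varepsilon$ is centered and independent of $\boldsymbol x$, with variance $\sigma^2>0$ and a finite fourth moment.

The loss $\frac12(\langle\theta,x\rangle-y)^2$ satisfies (A1) and (A2), with $\Sigma=\sigma^2H$. By Proposition 3.1, every regular scheme has excess risk
$$\frac{\sigma^2}{2N}\sum_{j=1}^dV_N(\lambda_j)+o(1/N).$$
For $K=o(\ell^2)$, the harmonic scheme therefore guarantees $\frac{\sigma^2d}{2N}\Phi((1+o(1))\ell/K)$, letting first $N$ and then $\kappa$ tend to infinity.

For regular schemes, the same expansion holds on $P_{\Lambda,\delta}$. So among regular schemes, the lower bounds transfer to every such regression problem that has the Hessian of $P_{\Lambda,\delta}$.

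### 4.2 The value of an epoch

The ratio $W_1/W_K$ is the factor by which the data set must grow for one pass to match the worst-case guarantee of $K$ passes. It is a minimax version of the effective reuse rate of Yan et al. [12].

**Corollary 4.1.** *As $\kappa\to\infty$, uniformly in $K$,*
$$\frac{W_1(\kappa)}{W_K(\kappa)}=(1+o(1))\,\frac K{\sum_{m\in\mathbb Z}\cosh^{-2}\big(m\ell/(2K)\big)}.$$

*Proof.* The function $\Phi$ increases and $\Phi(\Delta)/\Delta$ decreases. Hence Theorem 2.1(i) gives $W_K\sim\Phi(\ell/K)$, and in particular $W_1\sim\ell/4$. ∎

The ratio is asymptotic to $K$ for $K\ll\ell$, and it saturates at $\ell/4$ for $K\gg\ell$.

### 4.3 Numerical values

The following table evaluates the limit law. It does not report an experiment.

| $K/\log\kappa$ | $1/16$ | $1/8$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| limit of $W_K$ | $4.000$ | $2.005$ | $1.144$ | $1.002$ | $1+2\cdot10^{-7}$ |
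| limit of $W_1/(KW_K)$ | $1.000$ | $0.997$ | $0.874$ | $0.499$ | $0.250$ |

Repetition costs almost nothing up to $\frac18\log\kappa$ epochs. It brings almost nothing after $\frac12\log\kappa$ epochs.

## 5 Limitations

First, the limit $N\to\infty$ is taken before $\kappa\to\infty$. We identify the coefficient of $1/N$, and give no useful estimate of how large $N$ must be. Unlike [1], we require strong convexity and let the time horizon grow.

Second, the result is minimax. Schemes tuned to a particular spectrum can do better on that spectrum.

Third, we treat the last iterate of (1.1). Iterate averaging attains the ratio $1$ in a single pass [3]. We do not cover momentum, learning rates outside $[0,1/\kappa]$, or schedules that depend on the data, such as gradient balancing [14].

Finally, part (ii) of the theorem requires $K=o(\ell^2)$. For larger $K$, our optimal scheme is less explicit and is not cyclic. In that range we prove the sharp lower bound only for vanishing learning rates.

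## 6 Related Work

**Batch size schedules.** Control formulations of batch size selection are due to Zhao et al. [4] and Perko [1]. Wang et al. [5] and Bordelon and Mori [21] derive optimal schedules for one-pass power-law models. The profile (2.4) is the formal limit of the profile in [5] for rapidly decaying spectra. For one pass on quadratics, Ge et al. [6] and Pan et al. [7] show that step size schedules come within a logarithmic factor of $c/N$. The worst-case guarantee in [7] has the factor $O(\log\kappa)$.

**SGD without replacement.** For quadratics and constant step sizes, the $1/N$ term of the training error has order $K^{-2}$ for a single shuffle and $K^{-3}$ for random reshuffling, up to logarithms [8, 11]. Reversing every second epoch improves the upper bounds to $K^{-4}$ and $K^{-5}$ [10]. With constant step sizes, shuffling needs about $\kappa$ epochs to beat sampling with replacement in the worst case [9]. These results are non-asymptotic and keep the batch size fixed, so they do not conflict with ours.

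Rajput et al. [10] also obtain exponential convergence in dimension one, using permutations that depend on the losses. They leave variable step sizes as an open problem. Perko [2] models data reuse by epoched Brownian motions, whose dependence structure plays the role of our particle configurations.

Yan et al. [12], motivated by the experiments in [13], compute the value of repeated data for reshuffling with a constant learning rate. They ask how it saturates under decaying rates. Corollary 4.1 answers a minimax version of this question in which the order is optimized too.

**Energy minimization and quadrature.** Several of our tools are known.

- The linearization follows Polyak and Juditsky [3].
- Lemma D.1 is the linear programming bound of Yudin [16] and Cohn and Kumar [15] for the circle. We keep the diagonal term so that it covers unequal masses.
- The exponent $\pi^2K/\log\kappa$ is familiar from approximating $1/\lambda$ by exponential sums [17]. Our upper bounds use the trapezoidal rule [18], with an end correction in the spirit of [19].
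- Comparing exponential sums with Hankel operators of finite rank is classical. See [20] for the singular values of such structured matrices.

To our knowledge, the reduction of data ordering to energy minimization and the resulting law (2.1) for SGD are new.

## 7 Conclusion

For smooth strongly convex problems and large samples, the minimax performance of last-iterate SGD with $K$ epochs is asymptotically governed by the single number $\log\kappa/K$. For $K=o(\log^2\kappa)$, no data-independent order improves on this law, and a fixed cyclic order with a linearly decreasing volatility attains it. Finite-sample versions, the optimum for a given spectrum, and the effect of momentum remain open.

## A Preliminaries

The function $\psi$ has integral $1$ and satisfies $\psi(x)\le e^{-|x|}$. The substitution $v=e^y$ gives (3.2), and also shows that $g$ has the Fourier transform
$$|\Gamma(1+i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}.$$
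Poisson summation for $\Delta\sum_mg(m\Delta)$ now gives (2.1). The second series in (2.1) shows that $\Phi>1$ and that $\Phi$ is continuous and strictly increasing. The first shows that $\Phi(\Delta)/\Delta$ decreases to $\frac14$.

Expanding the square and unfolding the integral gives, for every $y$,
$$\int_0^1\Big(\Delta\sum_{r\in\mathbb Z}\psi\big(y+\Delta(s+r)\big)\Big)^2ds=\Delta\sum_{m\in\mathbb Z}g(m\Delta)=\Phi(\Delta).\tag{A.1}$$

In the product $\cosh(x/2)=\prod_{j\ge0}\big(1+\frac{x^2}{\pi^2(2j+1)^2}\big)$, the reciprocal of each factor is the Laplace transform, at $x^2$, of an exponential random variable. The means of these variables are summable. Hence there are random variables $Y,Y'$ with values in $(0,\infty)$ such that
$$g(x)=\tfrac14\mathbb E\,e^{-Yx^2},\qquad\frac1{\cosh\pi\xi}=\mathbb E\,e^{-Y'\xi^2}.\tag{A.2}$$

## B Linearization with repeated samples

*Proof of Proposition 3.1.* In this appendix, $C$ may depend on the problem and the scheme, but not on $N$ or $k$. We write $\|\cdot\|_p$ for the $L^p$ norm and take $N$ large.

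The vectors $\xi_i=\nabla R_{z_i}(\theta^*)$ are independent and centered. Let $\bar\xi_k$, $H_k$ and $G_k(x)$ be the means over $\mathcal B_k$ of
$$\xi_i,\qquad\nabla^2R_{z_i}(\theta^*),\qquad\nabla R_{z_i}(\theta^*+x)-\xi_i.$$
We compare $e_k=\chi_k-\theta^*$ with a linear process $y_k$:
$$e_k=e_{k-1}-\eta_k\big(\bar\xi_k+G_k(e_{k-1})\big),\qquad y_k=y_{k-1}-\eta_k\big(\bar\xi_k+Hy_{k-1}\big),\qquad y_0=e_0.$$

**The linear process.** We have $y_k=\prod_{l\le k}(I-\eta_lH)e_0-\sum_iQ_{ki}\xi_i$ with deterministic matrices $Q_{ki}$. By (R3), the Cauchy–Schwarz inequality and (R2),
$$\sum_i\|Q_{ki}\|^2\le C\sum_{l\le k}\frac{\eta_l^2}{B_l}e^{-2(u_l-u_k)}\le\frac CNe^{u_k/2}.$$
Expanding the fourth moment of a sum of independent vectors gives
$$\|y_k\|_4\le C\big(e^{u_k-U}+N^{-1/2}e^{u_k/4}\big).\tag{B.1}$$

By (A1), we have $|G_k(x)-Hx|\le\|H_k-H\|\,|x|+L|x|^2$ and $\|H_k-H\|_4\le CB_k^{-1/2}$. Put $b_N=(\min_kB_k)^{-1/2}+N^{-1/3}$, which tends to zero. By (R1), $N^{-1/2}e^{u_k/4}\le CN^{-1/3}$. Hölder's inequality, which needs no independence, now gives
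$$\|G_k(y_{k-1})-Hy_{k-1}\|_2\le C\big(e^{u_k-U}+b_NN^{-1/2}e^{u_k/4}\big).\tag{B.2}$$

**The remainder.** The difference $r_k=e_k-y_k$ satisfies
$$r_k=\big[r_{k-1}-\eta_k\big(G_k(e_{k-1})-G_k(y_{k-1})\big)\big]-\eta_k\big(G_k(y_{k-1})-Hy_{k-1}\big).$$
The norm of the square bracket is always at most $(1+L\eta_k)|r_{k-1}|$.

If $u_k\ge C_0$, then batch $k$ is independent of $(e_{k-1},y_{k-1})$ by (R3). Strong convexity then bounds the conditional second moment of the bracket by
$$(1-2\eta_k+L^2\eta_k^2)|r_{k-1}|^2\le e^{-1.8\eta_k}|r_{k-1}|^2.$$
The remaining steps have total time at most $C_0+1$. Iterating and using (B.2), we obtain
$$\|r_M\|_2\le C\sum_k\eta_ke^{-0.9u_k}\big(e^{u_k-U}+b_NN^{-1/2}e^{u_k/4}\big)\le C\big(e^{-0.9U}+b_NN^{-1/2}\big).$$
Since $e^{-0.9U}=O(N^{-0.6})$, this is $o(N^{-1/2})$.

**The risks.** By (B.1), $\|y_M\|_4=O(N^{-1/2})$. Since $\nabla\mathcal R$ and $\nabla^2\mathcal R$ are Lipschitz,
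$$\mathbb E[\mathcal R(\chi_M)-\mathcal R(\theta^*)]=\tfrac12\mathbb E\langle y_M,Hy_M\rangle+o(1/N).$$
Moreover,
$$y_M=p_0(H)e_0-\sum_iF_i(H)H^{-1}\xi_i,\qquad\|p_0(H)\|\le e^{-U}=O(N^{-2/3}).$$
This proves the first formula.

The same Taylor estimate, applied to the full sample, shows that
$$\nabla\hat{\mathcal R}(\chi_M)=\frac1N\sum_i\xi_i+Hy_M=-\sum_i\Big(F_i(H)-\frac1N\Big)\xi_i,$$
where both equalities hold up to $o(N^{-1/2})$ in $L^2$. The second formula follows from
$$N\sum_i\Big(F_i-\frac1N\Big)^2=V_N-1+2p_0.\qquad∎\tag{B.3}$$

## C Optimal schedules

### C.1 The warm-up

Both schemes end with a main phase of total time $T+o(1)$, where $T\ge1$. Given $\varepsilon\in(0,1]$, we precede it by $\lceil\frac2{3h}\log N\rceil$ steps with learning rate $h=N^{-1/2}$ and pairwise disjoint batches. The warm-up step that is followed by $k$ further warm-up steps has batch size
$$\big\lfloor\tfrac14\varepsilon Nh\,e^{-kh/2}\big\rfloor.$$
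These sizes sum to at most $\varepsilon N$, and the smallest has order $N^{1/6}$.

The whole scheme is then regular, provided that the main phase has the following properties: its smallest batch size tends to infinity, $\eta_k/B_k=O(1/N)$, no batch repeats an index, and each index is used boundedly often.

Split $F_i=F_i^{\rm warm}+F_i^{\rm main}$. For $\lambda\ge1$,
$$\limsup_NN\sum_iF_i^{\rm warm}(\lambda)^2\le\frac4\varepsilon\lambda^2e^{-2\lambda T}\int_0^\infty e^{-2\lambda v+v/2}\,dv\le\frac4\varepsilon e^{-2T}.$$
The triangle inequality gives
$$\limsup_NV_N(\lambda)^{1/2}\le\limsup_N\Big(N\sum_iF_i^{\rm main}(\lambda)^2\Big)^{1/2}+\frac{2e^{-T}}{\sqrt\varepsilon}.\tag{C.1}$$

### C.2 The harmonic scheme

*Proof of Proposition 3.2(a).* We use the parameters (2.3) and $\varepsilon=e^{-A}$. Number the gradient evaluations backwards from the end of training. Evaluation $j$ uses the sample whose index is congruent to $j$ modulo $N$. Put
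$$n_k=\Big\lfloor\frac N\Delta\log\Big(1+\frac{kh}\tau\Big)\Big\rfloor.$$
For $0\le k<\lfloor T/h\rfloor$, the step followed by $k$ further steps consists of the evaluations $n_k<j\le n_{k+1}$. Its batch size is $(1+o(1))Nh/(\Delta(kh+\tau))$, uniformly in $k$.

The main phase uses at most $(K-\varepsilon)N$ evaluations, and the warm-up takes the next ones in the numbering. So (1.2) holds and the scheme is regular.

If evaluation $j$ belongs to step $k$ of the main phase, then $kh+\tau=\tau e^{\Delta j/N}+o(1)$ uniformly. Its contribution to $NF_i^{\rm main}(\lambda)$ is therefore
$$(1+o(1))\,\lambda\Delta(kh+\tau)e^{-\lambda kh}=(1+o(1))\,e^{\lambda\tau}\Delta\,\psi\big(\log(\lambda\tau)+\Delta j/N\big).$$
We sum over $j\equiv i\pmod N$ and add the missing nonnegative terms with $j\in i+N\mathbb Z$. Squaring and averaging over $i$ gives a Riemann sum for (A.1). Hence
$$\limsup_NN\sum_iF_i^{\rm main}(\lambda)^2\le e^{2\kappa\tau}\Phi(\Delta),\qquad\kappa\tau=e^{-A}.$$

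Since $A\ge\log\ell\ge2$, we have $e^{-A}(\ell+3A)\le2\le2A-\log(2A+1)$. Thus
$$\Delta\le\frac{\ell+A+\log(2A+1)}{K(1-e^{-A})}\le\frac{\ell+3A}K.$$
The claim follows from (C.1) and $\Phi\ge1$. ∎

### C.3 A corrected scheme for many epochs

*Proof of Proposition 3.2(b).* In this subsection $A\ge2$ is a free parameter, fixed at the end. Put $T=2A$ and $D=\ell^{1/3}\ge2$. The response of a finite measure $a$ on $[0,T]$ is
$$F_a(\lambda)=\int\lambda e^{-\lambda u}\,a(du).$$
We approximate Lebesgue measure on $[0,T]$ by a mixture of measures that have few atoms and responses close to $1$. Then we turn the atoms into SGD steps.

**The lattice part.** Put $x_1=\log(A/\kappa)$. Let $\zeta$ be the distribution function of the normal law with mean $x_1-D$ and variance $D^2/(2A)$. Let $\tilde\zeta$ equal $0$ below $x_1-2D$, equal $1$ above $x_1$, and equal $\zeta$ in between. Then $|\zeta-\tilde\zeta|\le e^{-A}$.

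Set $\vartheta=\pi/2-D^{-2}$, and define $\Delta'$ by
$$\frac{2\pi\vartheta}{\Delta'}=A(1+3D^{-2}).$$
In particular, $\Delta'\le\pi^2/A$. For $s\in[0,1]$, let $a_s$ have an atom of mass $\Delta'\tilde\zeta(x)e^x$ at $e^x$ for each $x\in\Delta'(\mathbb Z+s)$ with $x\le\log T$. There are at most $(\ell+2D+1)/\Delta'+1$ nonzero atoms. The average of $a_s$ over $s$ is $\tilde\zeta(\log u)\,du$ on $[0,T]$.

Write $\psi_\lambda(x)=\psi(x+\log\lambda)$. The function $\zeta\psi_\lambda$ is entire, and it decays at both ends of the strip $|\operatorname{Im}x|\le\vartheta$. On the boundary lines of this strip,
$$|\zeta|\le e^{\vartheta^2A/D^2}\le e^{3A/D^2},\qquad\int|\psi_\lambda|=\frac1{\cos\vartheta}\le2D^2.$$
Shifting the contour bounds its Fourier transform at $\xi$ by $2D^2e^{3A/D^2-\vartheta|\xi|}$. Poisson summation gives
$$\Big|\Delta'\sum_{x\in\Delta'(\mathbb Z+s)}\zeta(x)\psi_\lambda(x)-\int\zeta\psi_\lambda\Big|\le CD^2e^{-A}.$$

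The function $\psi_\lambda$ is unimodal, and it decreases beyond $\log T$ if $\lambda\ge1$. So replacing $\zeta$ by $\tilde\zeta$ in the sum and the integral costs at most $Ce^{-A}$. Dropping the terms with $x>\log T$ costs at most $(\Delta'T+1)e^{-T}$. Therefore
$$\Big|F_{a_s}(\lambda)-\int\tilde\zeta\psi_\lambda\Big|\le CD^2e^{-A},\qquad\lambda\in[1,\kappa].\tag{C.2}$$

**The end correction.** The remaining measure $\rho(du)=(1-\tilde\zeta(\log u))\,du$ is supported in $[0,A/\kappa]$, and $F_\rho(\lambda)=1-\int\tilde\zeta\psi_\lambda$. Choose measures $\rho_J$ on finite grids in this interval that have the same mass as $\rho$ and converge weakly to it.

Let $m=\lceil8A\rceil$. The nonnegative measures on the grid that share the moments of orders $0,\dots,m-1$ with $\rho_J$ form a bounded polytope. Each vertex has at most $m$ atoms, and $\rho_J$ is a convex combination of vertices.

On $[0,A/\kappa]$ we have $\lambda u\le A$. There $e^{-\lambda u}$ differs from its Taylor polynomial of degree $m-1$ by at most $A^m/m!\le e^{-m}$. Every vertex $a'$ therefore satisfies
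$$|F_{a'}(\lambda)-F_{\rho_J}(\lambda)|\le2Ae^{-8A},\qquad\lambda\in[1,\kappa].\tag{C.3}$$

Choose $s$ uniformly from $\{1/J,\dots,1\}$ and, independently, a vertex $a'$ according to the convex combination. The sum $a_s+a'$ defines finitely many *types* $a^v$, with probabilities $0<q_v\le1/J$. Their masses are bounded independently of $J$. As $J\to\infty$, the mean $\bar a=\sum_vq_va^v$ converges weakly to Lebesgue measure on $[0,T]$.

By (C.2) and (C.3), $|F_{a^v}(\lambda)-1|\le CD^2e^{-A}+o(1)$ uniformly in $v$. Also $F_{\bar a}(\lambda)\le1+o(1)$. Hence
$$\sum_vq_vF_{a^v}^2=\sum_vq_v(F_{a^v}-1)^2+2F_{\bar a}-1\le1+CD^4e^{-2A}+o(1).\tag{C.4}$$

**Realization by SGD.** Let $J=J(N)\to\infty$ so slowly that $N\min_vq_v\to\infty$. Assign disjoint groups of $\lfloor q_vN\rfloor$ samples to the types. For each atom of $a^v$, with position $u$ and mass $w$, make one step on group $v$ with learning rate $q_vw$. Order all these steps by decreasing $u$.

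The learning rates tend to zero uniformly, and $\eta_k/B_k=O(1/N)$. The time remaining after a step at position $u$ lies between $\bar a([0,u))$ and $\bar a([0,u])$. Both are $u+o(1)$ uniformly, because the limiting distribution function is continuous. It follows that
$$N\sum_iF_i^{\rm main}(\lambda)^2=\sum_vq_vF_{a^v}(\lambda)^2+o(1).$$

Add the warm-up with $\varepsilon=1$. The scheme is regular, and each sample is used at most
$$\frac{\ell+2D+1}{\Delta'}+8A+3\le\frac A{\pi^2}\big(\ell+C_1\ell^{1/3}\big)$$
times, with an absolute constant $C_1$. Take $A=\pi^2K/(\ell+C_1\ell^{1/3})$, which is at least $2$ if $K\ge C\ell$. Then (1.2) holds, and the claim follows from (C.1) and (C.4). ∎

## D Lower bounds

### D.1 An energy inequality on the circle

**Lemma D.1.** *Let $\Lambda>0$, $K\in\mathbb N$ and $G(x)=\sum_{m\in\mathbb Z}g(x+m\Lambda)$. There are $\alpha,\beta\ge0$ with*
$$\alpha+\frac\beta K=\frac{\Phi(\Lambda/K)}\Lambda$$
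*such that, for any finite number of points $x_r\in\mathbb R$ and masses $\omega_r\ge0$,*
$$\sum_{r,r'}\omega_r\omega_{r'}G(x_r-x_{r'})\ge\alpha\Big(\sum_r\omega_r\Big)^2+\beta\sum_r\omega_r^2.\tag{D.1}$$

*Proof.* Put $\varphi=2\pi x/\Lambda$ and $t=\cos\varphi$. Note that $\Phi(\Lambda/K)/\Lambda$ is the mean of $G$ over the $K$ points $r\Lambda/K$, $0\le r<K$.

**Reduction to powers.** By Poisson summation and Jacobi's triple product, $\sum_me^{-Y(x+m\Lambda)^2}$ is a positive multiple of
$$\prod_{j\ge1}\big((1-q^{2j-1})^2+2q^{2j-1}(1+t)\big),\qquad q=e^{-\pi^2/(Y\Lambda^2)}.$$
By (A.2) and monotone convergence, $G$ is thus a power series in $1+t$ with nonnegative coefficients. It suffices to prove (D.1) for each $\gamma(t)=(1+t)^j$ in place of $G$, with $\alpha+\beta/K$ equal to the mean of $\gamma$ over the $K$ points. For $K=1$, take $\alpha=0$ and $\beta=\gamma(1)$.

**Interpolation.** Let $K\ge2$. List the numbers $\cos(2\pi r/K)$, $1\le r\le K-1$, with multiplicity, as $t_1\le\dots\le t_{K-1}$. Each occurs twice, except that $-1$ occurs once when $K$ is even.

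Put $\Pi_m(t)=\prod_{r\le m}(t-t_r)$. Let $\mathcal I$ be the Hermite interpolant of $\gamma$ at these nodes. In terms of divided differences,
$$\mathcal I=\sum_{m=0}^{K-2}\gamma[t_1,\dots,t_{m+1}]\,\Pi_m,\qquad\gamma(t)-\mathcal I(t)=\gamma[t_1,\dots,t_{K-1},t]\,\Pi_{K-1}(t).$$
All derivatives of $\gamma$ are nonnegative on $[-1,1]$, and so are all these divided differences. The polynomial $\Pi_{K-1}$ is a square, or $1+t$ times a square. Hence $\gamma\ge\mathcal I$ on $[-1,1]$.

**Positive Fourier coefficients.** For $0\le n\le K-1$, the Gaussian binomial theorem gives
$$Z_n(\varphi):=\prod_{l=0}^{n-1}2\cos\Big(\frac\varphi2+\frac{\pi(2l-n+1)}{2K}\Big)=\sum_{k=0}^ne^{i(k-n/2)\varphi}\prod_{j=1}^k\frac{\sin(\pi(n-j+1)/K)}{\sin(\pi j/K)}.$$
All coefficients on the right are nonnegative.

Pair the factors of $Z_n$ using
$$4\cos\frac{\varphi+a}2\cos\frac{\varphi-a}2=2(\cos\varphi+\cos a).$$
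If $n\equiv K+1\pmod2$, this shows that $Z_n$ is a positive multiple of $\prod(t-t')$, where $t'$ runs over the $\lfloor n/2\rfloor$ smallest distinct nodes above $-1$. When $K$ is even there is an additional factor $2\cos(\varphi/2)$, whose square is $2(1+t)$.

Consequently, each $\Pi_m$ with $1\le m\le K-2$ is a positive multiple of a product $Z_nZ_{n'}$ with $n,n'\le K-1$. Therefore
$$\mathcal I(\cos\varphi)=\sum_{|l|\le K-2}c_le^{il\varphi},\qquad c_l\ge0.$$

**Conclusion.** Take $\alpha=c_0$ and $\beta=\gamma(1)-\mathcal I(1)\ge0$. Using $\gamma\ge\mathcal I$ for the terms with $r\ne r'$, the energy is at least
$$\sum_lc_l\Big|\sum_r\omega_re^{2\pi ilx_r/\Lambda}\Big|^2+\beta\sum_r\omega_r^2.$$
Keeping only $l=0$ gives (D.1). The mean of $\mathcal I$ over the $K$ points is $c_0$, because its degree is less than $K$. Since $\gamma=\mathcal I$ at all of these points except $t=1$, the mean of $\gamma$ is $\alpha+\beta/K$. ∎

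### D.2 Reduction to exponential sums

We begin the proof of Proposition 3.3. We condition on the schedule, which is independent of the data. All estimates below are uniform over its realizations.

On $P_{\Lambda,\delta}$ the recursion is linear, with $\chi_M=p_0(H)\chi_0+\sum_iF_i(H)z_i$. Therefore
$$\frac Nc\,\mathbb E[\mathcal R(\chi_M)-\mathcal R(0)]=\frac Ndp_0(1)^2+\frac1d\sum_{j=1}^dV_N(\lambda_j).\tag{D.2}$$
The training error is $\frac12\langle\chi_M-\bar z,H(\chi_M-\bar z)\rangle$, where $\bar z$ is the sample mean. By (B.3) and $p_0\ge0$, the quantity $1+\frac Nc\mathbb E\,\mathcal T(\chi_M)$ is at least (D.2). So it suffices to bound (D.2).

Put $\tilde\eta_k=\eta_k/(1-\delta)$, $\tilde u_k=u_k/(1-\delta)$ and $\tilde U=\tilde u_0$. For $\lambda\le e^\Lambda$ we have $\eta_k\lambda\le\delta$, and hence $1-\eta_k\lambda\ge e^{-\tilde\eta_k\lambda}$.

If $\tilde U\le\frac14\log N$, the first term in (D.2) is at least $\sqrt N/d$, which tends to infinity. We may therefore assume $\tilde U>\frac14\log N$. Further,
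$$F_i(\lambda)\ge(1-\delta)f_i(\lambda),\qquad f_i(\lambda):=\sum_{k:\,i\in\mathcal B_k}\frac{\tilde\eta_k}{B_k}\lambda e^{-\lambda\tilde u_k}.$$
Since $f_i(\lambda)/\lambda$ is non-increasing, $f_i\le e^\delta f_i(\lambda_j)$ on $[\lambda_j,\lambda_je^{\Lambda/d}]$. As $e^{-\delta}\ge1-\delta$, the quantity (D.2) is at least $(1-\delta)^4\mathcal E$, where
$$\mathcal E=\frac N\Lambda\sum_{i=1}^N\int_0^\Lambda f_i(e^y)^2\,dy.\tag{D.3}$$

### D.3 The energy bound

*Proof of Proposition 3.3(a).* By enlarging $C$, we may assume that $\Lambda$ is large. Put $D=2\log\Lambda$. Keep only the steps with $x_k:=-\log\tilde u_k\in[D,\Lambda-D]$. Dropping the others can only decrease $f_i$.

Each visit in a retained step is a particle at $x_k$ with mass $\omega=\tilde\eta_k/(B_k\tilde u_k)$. It contributes $\omega\psi(y-x_k)$ to $f_i(e^y)$. By (1.2), there are at most $KN$ particles. Let $m_i$ be the total mass belonging to sample $i$, and let $m=\sum_im_i$.

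We have $\tilde\eta_k\le e^{-\Lambda}$ and, for large $N$, $\tilde U\ge1$. So the intervals $[\tilde u_k,\tilde u_k+\tilde\eta_k]$ of the retained steps cover $[2e^{D-\Lambda},e^{-D}]$. Hence
$$m=\sum_{k\text{ retained}}\frac{\tilde\eta_k}{\tilde u_k}\ge\int_{2e^{D-\Lambda}}^{e^{-D}}\frac{du}u=\Lambda-2D-\log2.\tag{D.4}$$

Let $f_i^{\rm per}$ be the $\Lambda$-periodization, in $y$, of the retained part of $f_i(e^y)$. Since $\psi(x)\le e^{-|x|}$, periodizing adds at most $4e^{-D}m_i=4m_i/\Lambda^2$ at each point of $[0,\Lambda]$. With norms taken in $L^2[0,\Lambda]$, we also have
$$m_i=\int_0^\Lambda f_i^{\rm per}\le\sqrt\Lambda\,\|f_i^{\rm per}\|.$$
Thus $\|f_i(e^{\,\cdot})\|\ge(1-4/\Lambda)\|f_i^{\rm per}\|$.

The square $\|f_i^{\rm per}\|^2$ is the left side of (D.1) for the particles of sample $i$. We apply Lemma D.1, and then the Cauchy–Schwarz inequality over the $N$ samples and over the at most $KN$ particles:
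$$N\sum_i\|f_i^{\rm per}\|^2\ge\alpha N\sum_im_i^2+\beta N\sum_{\text{particles}}\omega^2\ge\Big(\alpha+\frac\beta K\Big)m^2.$$
Therefore
$$\mathcal E\ge\Big(1-\frac4\Lambda\Big)^2\Big(\frac m\Lambda\Big)^2\Phi(\Lambda/K),$$
and (D.4) proves the claim. ∎

### D.4 The rank bound

*Proof of Proposition 3.3(b).* Let $\mathcal C$ be the integral operator with kernel $1/(x+x')$ on $L^2[\frac12,\frac12e^\Lambda]$.

**Singular values.** In logarithmic coordinates, $\mathcal C$ is unitarily equivalent to convolution with $1/(2\cosh(x/2))$, restricted to an interval of length $\Lambda$. We take this interval to be $[0,\Lambda]$. The kernel has Fourier transform $\pi/\cosh\pi\xi$, so $\mathcal C$ is nonnegative.

Let $\phi$ be a unit vector in the span of $\sin(\pi jx/\Lambda)$, $1\le j\le n$, extended by zero. Then $\phi\in H^1(\mathbb R)$. Under the probability density $|\hat\phi|^2/(2\pi)$, the mean of $\xi^2$ is $\|\phi'\|^2\le(\pi n/\Lambda)^2$.

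By (A.2), $1/\cosh\pi\xi$ is a convex decreasing function of $\xi^2$. Jensen's inequality and the min–max principle show that the $n$-th singular value of $\mathcal C$ satisfies
$$\sigma_n\ge\frac\pi{\cosh(\pi^2n/\Lambda)}.$$

**One sample.** Suppose sample $i$ is used $K_i$ times, and put $E_i(\lambda)=(1-Nf_i(\lambda))/\lambda$. Then $E_i(\lambda)$ is $1/\lambda$ minus a sum of $K_i$ exponentials. So the kernel $E_i(x+x')$ differs from that of $\mathcal C$ by a kernel of rank at most $K_i$. The Eckart–Young theorem gives
$$\iint E_i(x+x')^2\,dx\,dx'\ge\sum_{n>K_i}\sigma_n^2\ge\Lambda\Big(1-\tanh\frac{\pi^2(K_i+1)}\Lambda\Big),$$
where the last step compares the sum with an integral.

For fixed $\lambda=x+x'\in[1,e^\Lambda]$, the variable $x$ ranges over a set of length at most $\lambda$. So the double integral is at most
$$\int_1^{e^\Lambda}\lambda E_i(\lambda)^2\,d\lambda=\int_0^\Lambda\big(Nf_i(e^y)-1\big)^2dy.$$

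**All samples.** For $\lambda\ge1$, comparison with an integral gives
$$\sum_if_i(\lambda)=\sum_k\tilde\eta_k\lambda e^{-\lambda\tilde u_k}\ge1-e^{-\tilde U}.$$
Hence
$$N\sum_if_i^2=\frac1N\sum_i(Nf_i-1)^2+2\sum_if_i-1\ge\frac1N\sum_i(Nf_i-1)^2+1-2N^{-1/4}.$$
The mean of the $K_i$ is at most $K$, and $1-\tanh$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
$$\mathcal E\ge2-\tanh\frac{\pi^2(K+1)}\Lambda-2N^{-1/4}.\qquad∎$$

## E Proof of the main result

*Proof of Theorem 2.1.* By Proposition 3.1, the bounds of Proposition 3.2 hold for $\sup_P\mathcal W(S,P)$. They also hold for the quantity in (iv). Proposition 3.3 covers both criteria as well. So (iv) follows from the proofs of the other parts.

**Part (iii).** The upper bound is Proposition 3.2(b). For the lower bound, apply Proposition 3.3(b) with $\Lambda=\ell$. Its hypothesis holds for every $\delta$, because the learning rates vanish. Now let $\delta\to0$.

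**Parts (i) and (ii).** Take any sequence $(\kappa,K)$ with $\kappa\to\infty$. After passing to a subsequence, we may assume that $K/\ell$ and $K/\ell^2$ converge in $[0,\infty]$. Let $A$ be as in (2.3), and put $\delta=e^{-A}$.

For (i), we use the problem $P_{\Lambda,\delta}$ with $\Lambda=\ell$. For (ii), we have $A=o(\ell)$ and use $\Lambda=\ell-A$, so that $\delta e^{-\Lambda}=1/\kappa$. In both cases Proposition 3.3 applies and $\Lambda\sim\ell$.

*Case 1: $K/\ell$ is bounded.* Propositions 3.2(a) and 3.3(a), together with the monotonicity of $\Phi$ and of $\Phi(\Delta)/\Delta$, give upper and lower bounds of the form $(1+o(1))\Phi(\ell/K)$.

The function $\Phi$ is continuous, strictly increasing and asymptotically linear. So, for fixed $\epsilon,\Delta_0>0$, the ratio $\Phi((1+\epsilon)\Delta)/\Phi(\Delta)$ is bounded away from $1$ on $\Delta\ge\Delta_0$. We may therefore move the factor $1+o(1)$ into the argument.

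*Case 2: $K/\ell\to\infty$.* By (2.2), it suffices to show that the upper and lower bounds exceed $1$ by
$$\exp\big(-(2\pi^2+o(1))K/\ell\big).\tag{E.1}$$
Since $20>2\pi^2$, the number $\delta\le e^{-20K/\ell}$ is negligible compared with (E.1).

Proposition 3.3(b) and the inequality $1-\tanh x\ge e^{-2x}$ give the lower bound
$$1+e^{-2\pi^2(K+1)/\Lambda}-8\delta,$$
which has the required form.

If $K=o(\ell^2)$, then $A=o(\ell)$. Proposition 3.2(a) and (2.2) show that the harmonic scheme satisfies the matching upper bound. Otherwise $\log\ell=o(K/\ell)$, and the upper bound follows from Proposition 3.2(b).

The sequence was arbitrary, so (i) holds uniformly in $K$. ∎
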